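# Irrelevant attributes can square the cost of deterministic learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic methods for making a membership query algorithm attribute-efficient run it on about $r^2$ variables, where $r$ bounds the number of relevant variables. We ask whether so many are needed, and show that essentially they are. For projection and embedding closed classes, the cost of learning on $m$ variables bounds the cost on $n$ variables, up to a fixed polynomial in $r$ and $\log n$, if and only if $m=\Omega(r^2/\log r)$. Below this threshold, multiplying the number of variables by a constant can raise the query complexity from $q$ to $q^{2-\epsilon}$, although $r$ is unchanged. The exponent 2 is optimal. For $m\ge r^{1+\epsilon}$, we also show that no algorithm can avoid the $2^{\Theta(r^2/m)}$ overhead of perfect hashing.

## 1 Introduction

Suppose that we can learn a class of Boolean functions when their $r$ relevant variables are hidden among $m$ variables. We now hide them among $n>m$ variables. How much harder can the problem become? How large must $m$ be before further irrelevant variables do little harm?

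We study these questions for deterministic exact learning with membership queries [2]. Following Blum, Hellerstein, and Littlestone [4], we consider classes that are *projection and embedding closed* (p.e.c.), that is, closed under fixing variables, renaming variables, and adding irrelevant variables. Bshouty and Hellerstein [7] proved that if such a class can be learned on $m$ variables with $Q(m)$ queries, then an algorithm given $r$ can learn it on $n$ variables with $O(r^8\log r\cdot Q(r^2)\log n)$ queries. (We suppress their size parameter.) Their algorithm hashes the variables into $r^2$ buckets, so that the relevant ones can be kept apart.

Later work retained the square. Abasi, Bshouty, and Mazzawi [1] gave a non-adaptive reduction, for classes closed under identification of variables, that makes $O(r^2Q(m)\log n/\log(m/r^2))$ queries for $m\ge 2r^2$. Bshouty and Costa [6] applied it to juntas, and Bshouty [5] surveys reductions of this kind.

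The square might appear to be an artifact of hashing. Lower bounds on perfect hash families [9] limit only that method, and particular classes do much better. For example, Damaschke [8] showed that arbitrary functions with $r$ relevant variables can be learned with $O(r2^r\log n)$ queries, which is $O(rQ(r)\log n)$. We know of no earlier lower bound that excludes $\mathrm{poly}(r)\,Q(r)\log n$ queries for all p.e.c. classes.

Our main result is such a lower bound. For every $\epsilon>0$ there is a constant $\kappa$ with the following property. Whenever
$$r\ge\kappa,\qquad m\ge r^{1+\epsilon},\qquad r^{\kappa}\le q\le 2^{r^2/(\kappa m)},$$
some p.e.c. class of functions with at most $r$ relevant variables can be learned with $q$ queries on $m$ variables, but requires $q^{2-\epsilon}$ queries on $\kappa m$ variables. The bound holds for adaptive algorithms with unlimited computation, even if they need only decide whether the target is identically zero.

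In Section 3 we show, using standard ideas, that passing from $m$ to $n$ variables costs at most a factor $O(r^3\min\{q,e^{r^2/m}\}\log n)$. This is included to show that the lower bound is tight.

Section 4 contains the main combinatorial argument. We choose a random set $T$ of queries on $m$ variables. We show that a set of queries on $\kappa m$ variables, even one of size nearly $|T|^2$, cannot imitate $T$ on every set of $r$ variables. An imitation would yield a nearly perfect hash function, and too few substantially different hash functions arise in this way.

In Section 5 we build a class that can be learned using $T$, but whose hardness follows from this failure to imitate $T$. Its functions are products of a sparse indicator and a low-degree polynomial. Arunachalam, Gilani, and Mande [3] use a similar product, with the same linear-algebraic adversary, in a class that separates deterministic from quantum and randomized learning. Their class is not p.e.c., and it is already hard without irrelevant variables. Ours must remain easy under every projection and every embedding into $m$ variables.

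## 2 Definitions

Logarithms written $\log$ have base 2. Let $[n]=\{1,\dots,n\}$ and $V_n=\{x_1,\dots,x_n\}$. We identify assignments to $V_n$ with points of $\{0,1\}^n$. For $U\subseteq\{0,1\}^n$ and $I\subseteq[n]$, let $U|_I$ be the set of restrictions of members of $U$ to the *positions* in $I$. For two maps $h,h'$ on $[n]$, let $\Delta(h,h')$ be the set of positions where they differ.

A *placement* of a set $I$ in $V_N$ is a map $\phi:I\to V_N\cup\{0,1\}$ that uses no variable twice. A position is *free* for a map if its image is a variable. We extend each assignment $w$ by $w(0)=0$ and $w(1)=1$, and write $w^\phi=w\circ\phi\in\{0,1\}^I$. For $f:\{0,1\}^I\to\{0,1\}$, let $f^\phi(w)=f(w^\phi)$. A class $C$ is *p.e.c.* if $f\in C$ implies $f^\phi\in C$ for every placement $\phi$ of the variables of $f$.

The members of $C$ defined on $V_n$ form $C_n$, and those with at most $r$ relevant variables form $C_n^r$. Let $D(C_n^r)$ be the least worst-case number of membership queries with which a deterministic algorithm identifies a target in $C_n^r$. Computation is not charged. For p.e.c. classes, $D(C_n^r)$ is non-decreasing in $n$.

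Polynomials are multilinear and over $\mathrm{GF}(2)$. A nonzero polynomial of degree at most $c$ equals 1 on at least a $2^{-c}$ fraction of the cube. We use the following Chernoff bounds for a sum $X$ of independent indicators with mean $\nu$:
$$\Pr[X\le\nu/2]\le e^{-\nu/8},\qquad \Pr[X\ge x]\le(e\nu/x)^x .$$

## 3 Upper bounds on the cost of additional variables

**Theorem 1** *Let $C$ be p.e.c., let $2\le r\le m\le n$, and suppose $D(C_m^r)\le q$, where $q\ge1$. Then*
$$D(C_n^r)=O\big(r^3\,q\,\min\{q,\ e^{r^2/m}\}\log n\big).$$

**Proof:** As in [4], we grow a set $J$ of variables known to be relevant to the target $f$. Initially $J$ is empty.

1. Let $g$ be $f$ with the variables outside $J$ set to 0. Learn $g$ with at most $q$ queries by embedding $J$ in $V_m$. If $|J|=r$, output $g$.
2. Call $f'\in C_n^r$ a *rival* if $f'\neq g$ and $f'$ depends on every variable in $J$. Query a set of points that distinguishes $g$ from every rival. If $f$ agrees with $g$ on this set, output $g$.
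3. Otherwise we have a point $x$ at which $f$ changes value when the variables outside $J$ are set to 0. Binary search between these two points finds a new relevant variable with $O(\log n)$ queries. Add it to $J$ and repeat.

There are at most $r+1$ rounds. It remains to construct the set in step 2.

Let $m'$ be $m$ or $r$, and fix an injection $\phi:J\to V_{m'}$. Let $W$ be the set of at most $q$ queries made by an optimal algorithm for $C_{m'}^r$ on target $g^\phi$. Then $W$ is a teaching set [10]: it distinguishes $g^\phi$ from every other member of $C^r_{m'}$. Given a rival $f'$, choose a set $R\supseteq J$ of exactly $r$ variables containing its relevant variables. For every injection $\psi:R\to V_{m'}$ extending $\phi$, some $w\in W$ satisfies $f'(w^\psi)\ne g(w^\psi)$. Put $s=r-|J|$.

First take $m'=m$, and put $M=m-|J|$. Extend $\phi$ to $V_n$ by mapping the other variables independently and uniformly into $V_m\setminus\phi(J)$. The extension is injective on $R$ with probability
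$$\prod_{i<s}\Big(1-\frac iM\Big)\ \ge\ \exp\Big(M\int_0^{s/M}\ln(1-y)\,dy\Big)\ \ge\ e^{-s^2/M}\ \ge\ e^{-r^2/m}.$$
There are at most $n^r$ sets $R$, so $O(re^{r^2/m}\log n)$ extensions suffice for all of them. Composing $W$ with these extensions gives the required set, of size $O(rqe^{r^2/m}\log n)$.

Next take $m'=r$. Choose $w\in W$ and $\theta\in[0,1]$ uniformly. Let $x$ agree with $w^\phi$ on $J$, and set each other variable to 1 independently with probability $\theta$. The number of ones of $x$ on $R\setminus J$ is uniform on $\{0,\dots,s\}$. Whatever $w$ is, this number therefore equals the number of ones of $w$ outside $\phi(J)$ with probability $1/(s+1)$. Conditioned on that event, $x|_R$ is distributed as $w^\psi$ for an independent, uniformly random bijection $\psi$ extending $\phi$. Hence
$$\Pr[f'(x)\ne g(x)]\ge\frac1{(r+1)q}.$$
Since $|C_r|\le2^q$, there are at most $n^r2^q$ rivals. Thus $O(rq(q+r\log n))$ points suffice for all of them. $\Box$

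A randomized algorithm can use $O(rq\log r)$ samples from the last distribution in each round. The squaring exhibited below is therefore specific to deterministic learning.

## 4 Copies of a random query set

Fix $0<\epsilon<1$, and let $\kappa$ be sufficiently large in terms of $\epsilon$. Throughout Sections 4 and 5, assume that
$$r\ge\kappa,\qquad m\ge r^{1+\epsilon},\qquad r^{\kappa}\le q\le 2^{r^2/(\kappa m)}.\tag{1}$$
Define the constants $a=\lceil30/\epsilon\rceil$ and $\lambda=2^{-5a}$, and put
$$c=\Big\lfloor\frac{\log q}{a+1}\Big\rfloor,\qquad b=2^c,\qquad d=ac,\qquad t=b^a=2^d,\qquad u=b^{2a-20},$$
$$k=2^{a-6}c,\qquad \sigma=r^3,\qquad n=\frac{1024\,m}{\lambda},\qquad \rho=\frac r{4n},\qquad \mu=m\rho^2=2^{-10a-24}\frac{r^2}m .$$
Here $t$ will be the size of our query set, and $u$ will be the lower bound.

Condition (1) gives $c\le r^2/(\kappa m)$ and $m\le r^2/\kappa^2$. For large $\kappa$ we therefore have
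$$b\ge r^7,\qquad c\le r^{1-\epsilon},\qquad n+2\le r^2,\qquad \mu\ge100ad.\tag{2}$$
"With high probability" means with probability tending to 1 as $r\to\infty$, uniformly in everything except $\epsilon$. If $k/2\le y\le2k$, the number of monomials of degree at most $c$ in $y$ variables lies between $(y/c)^c$ and $(ey/c)^c$. Hence
$$b^{a-7}\ \le\ \sum_{i\le c}\binom yi\ \le\ b^{a-3}.\tag{3}$$

The elements of $\Sigma=V_m\cup\{0,1\}$ are called *symbols*. Unless stated otherwise, placements are in $V_m$ and have as domain a subset of $[n]$ of size at most $r$. There are at most $r^{4r}$ of them. A placement is *wide* if it has at least $d$ free positions.

An assignment $w$ *separates* symbols $z,z'$ if $w(z)\ne w(z')$. A *matching* is a set of pairs of distinct symbols in which every pair contains a variable and no variable occurs twice. Constants may occur repeatedly.

**Lemma 1** *There is a set $T\subseteq\{0,1\}^m$ of $t$ points with the following properties, where $T^\phi=\{w^\phi:w\in T\}$.*

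- **(T1)** *If $\phi$ is wide, the map $w\mapsto w^\phi$ takes each value at fewer than $\sigma$ points of $T$.*
- **(T2)** *If placements $\phi,\psi$ have the same domain and differ in at least $9d$ positions, then $|T^\phi\cap T^\psi|<3\sigma$.*
- **(T3)** *Let $g=p\cdot(z+z')$, where $z,z'\in\Sigma$ and $p$ has degree at most $c$ in at most $2k$ variables. If $g\ne0$, then $g=1$ on at least $2t/b^2$ points of $T$.*
- **(T4)** *For every matching of $8c$ pairs, fewer than $t/(2b^2)$ points of $T$ separate at most $c$ of its pairs.*

**Proof:** Choose $w_1,\dots,w_t$ independently and uniformly. They are distinct with high probability. We show that each property also holds with high probability.

Property (T1) fails with probability at most $r^{4r}2^r\binom t\sigma2^{-d\sigma}\le r^{4r}2^r/\sigma!$.

For (T2), fix indices $i,i'$, possibly equal. The equality $w_i^\phi=w_{i'}^\psi$ includes $9d$ equations $w_i(\phi(j))=w_{i'}(\psi(j))$ with $\phi(j)\ne\psi(j)$. Each holds with probability at most $1/2$, and each shares random bits with at most two others. Some $3d$ of them are therefore independent, so the equality has probability at most $t^{-3}$.

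Suppose $T^\phi$ and $T^\psi$ have $3\sigma$ common values, and choose a pair $(i,i')$ for each. An index occurs at most once as a first member and at most once as a second member. We can therefore select $\sigma$ pairs, no two of which share an index. Thus (T2) fails with probability at most $r^{8r}(t^2\cdot t^{-3})^\sigma$.

In (T3), the degree of $g$ is at most $c+1$, so the expected number of points with $g=1$ is at least $t/(2b)$. The number is below $t/(4b)$ with probability at most $\exp(-b^{a-1}/16)$, and $t/(4b)\ge2t/b^2$. By (3), there are at most $m^{2k}2^{b^{a-3}}(m+2)^2$ choices of $g$.

In (T4), the number of pairs separated by a random point is binomial with parameters $8c$ and $1/2$. By Hoeffding's inequality, it is at most $c$ with probability at most $e^{-9c/4}\le b^{-3}$. A given matching therefore violates (T4) with probability at most $(2e/b)^{t/(2b^2)}$. There are at most $(m+2)^{16c}$ matchings. $\Box$

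Fix such a set $T$. For the rest of this section, let $U\subseteq\{0,1\}^n$ be an arbitrary set of at most $u$ points. It may depend on $T$.

**Definition:** For a placement $\phi$ with domain $I$, let $T(\phi)=\{w\in T: w^\phi\in U|_I\}$. We call $\phi$ a *copy* if $|T(\phi)|\ge t/b^2$.

A restriction of a copy to a smaller domain is again a copy. We first show that every copy nearly agrees with one of a limited number of hash functions defined on all of $[n]$.

**Lemma 2** *There is a family $H$ of at most $r^{140d}$ maps $[n]\to\Sigma$ such that every copy $\phi$ agrees with some $h\in H$ on all but at most $16c$ positions of its domain.*

We call such an $h$ a *decoder* of $\phi$.

**Proof:** Let $\ell=\lceil64\ln r\rceil\le45\log r$. A member $h$ of $H$ is specified by a set $Z$ of at most $16c$ variables, points $w_1,\dots,w_\ell\in T$, and points $v_1,\dots,v_\ell\in U$. Its value $h(j)$ is the unique $z\in\Sigma\setminus Z$ with $w_i(z)=v_i(j)$ for all $i$. If there is no unique such symbol, $h(j)=0$. Then
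$$|H|\le(m+1)^{16c}(tu)^\ell\le r^{32c+135d}\le r^{140d}.$$

Let $\phi$ be a copy. Call two distinct symbols *close* if less than a $1/16$ fraction of $T(\phi)$ separates them. The symbols 0 and 1 are not close. If there were a matching of $8c$ close pairs, the points of $T(\phi)$ would separate fewer than $c/2$ of them on average. At least half of $T(\phi)$ would then separate at most $c$ pairs, contradicting (T4).

Let $Z$ be the set of variables in a maximal matching of close pairs. Then $|Z|\le16c$, and no two symbols outside $Z$ are close. Any two such symbols are left unseparated by $\ell$ random points of $T(\phi)$ with probability at most $(15/16)^\ell\le r^{-4}$. There are fewer than $r^4$ pairs of symbols, so some $w_1,\dots,w_\ell\in T(\phi)$ separate all pairs outside $Z$.

Choose $v_i\in U$ extending $w_i^\phi$. The resulting $h$ agrees with $\phi$ wherever $\phi(j)\notin Z$. Since $\phi$ uses no variable twice, this excludes at most $16c$ positions. $\Box$

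A union bound over $H$ alone would lose a factor $\log r$ in the threshold. To avoid this loss, we show that the copies on a given domain fall into few clusters. The argument is the one used for the Johnson bound.

**Lemma 3** *Any family of wide copies that have a common domain $J$, and pairwise differ in at least $9d$ positions, has fewer than $t$ members.*

**Proof:** For each member $\phi$, the set $T^\phi\cap U|_J$ has at least $t/(b^2\sigma)\ge b^{a-3}$ elements, by (T1). Two such sets share fewer than $3\sigma\le b$ elements, by (T2). The union of $b^{a-4}$ of them would have at least
$$b^{a-4}b^{a-3}-\tfrac12b^{2a-8}\,b=\tfrac12b^{2a-7}>u$$
elements. This is impossible, because the union is contained in $U|_J$. $\Box$

Call $(I,Y)$ *admissible* if $Y\subseteq I\subseteq[n]$, $|I|\le r$, and $k/2\le|Y|\le2k$.

**Lemma 4** *There is an admissible pair $(I,Y)$ such that every copy with domain $I$ has fewer than $8c$ free positions in $Y$.*

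**Proof:** Choose independent random sets $Y,I_1,I_2\subseteq[n]$, including each position independently with probabilities $k/n$, $\rho$, and $\rho$ respectively. The sets may overlap. Let $I=Y\cup I_1\cup I_2$ and $\eta=r^{-\epsilon/2}$. We use a two-level chaining argument: $I_1$ selects a few representative decoders, and $I_2$ exposes their collisions.

With high probability, the following four events hold.

- **(E1)** $k/2\le|Y|\le2k$ and $|I_1|,|I_2|\le r/3$. In particular, $(I,Y)$ is admissible.
- **(E2)** If $v,v'\in U$ differ in more than $c$ positions of $Y$, then $|\Delta(v,v')|\ge\lambda n$.
- **(E3)** If $S$ is $\Delta(v,v')$ with $v,v'\in U$, or $\Delta(h,h')$ with $h,h'\in H$, and $|S|\ge\eta n$, then $|S\cap I_1|\ge\rho|S|/2$.
- **(E4)** If $h\in H$ has fewer than $10m$ free positions, then fewer than $\lambda r/16$ of them lie in $I_1$.

Event (E1) follows from Chebyshev's inequality. Event (E2) fails with probability at most $u^2(e\lambda k/c)^c\le b^{4a}b^{-4a-4}$. A given set violates (E3) with probability at most $e^{-\eta r/32}$. A given $h$ violates (E4) with probability at most $2^{-\lambda r/16}$, since $10m\rho<\lambda r/400$. The last two estimates suffice because $|H|$ and $|U|$ are at most $\exp(O(r^{1-\epsilon}\log r))$.

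Now condition on $I_1$, with $|I_1|\le r/3$. Choose a maximal family $\phi_1,\phi_2,\dots$ of wide copies with domain $I_1$ that pairwise differ in at least $9d$ positions. By Lemma 3, it has fewer than $t$ members. Let $h_i$ be a decoder of $\phi_i$.

Whenever $h_i$ has at least $3m$ free positions, fix a set $M_i$ of $m$ disjoint pairs of positions such that $h_i$ maps the two positions of each pair to the same variable. This is possible because pairing positions within the preimage of each variable leaves at most $m$ free positions unpaired. These choices do not depend on $I_2$. With high probability, the following hold for every such $i$.

- **(E5)** At least $\mu/2$ pairs of $M_i$ are contained in $I_2$.
- **(E6)** For every $h\in H$ with $|\Delta(h,h_i)|<\eta n$, fewer than $\mu/4$ pairs of $M_i$ are contained in $I_2$ and meet $\Delta(h,h_i)$.

Indeed, the pairs of $M_i$ are contained in $I_2$ independently, each with probability $\rho^2$. So (E5) fails with probability at most $te^{-\mu/8}$. In (E6), the expected number of pairs is at most $\eta n\rho^2=\eta\mu n/m$. Since $n/m$ is a constant, a given $i$ and $h$ violate (E6) with probability at most
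$$(4e\eta n/m)^{\mu/4}\le r^{-\epsilon\mu/16}\le r^{-187d},$$
where we used (2) and $\epsilon a\ge30$. There are at most $t|H|\le r^{141d}$ choices of $i$ and $h$.

Fix an outcome satisfying (E1)–(E6). Suppose that $\phi$ is a copy with domain $I$ and at least $8c$ free positions in $Y$. Choose $w_0\in T(\phi)$. The pairs $\{\phi(j),w_0(\phi(j))\}$, taken over $8c$ such positions $j$, form a matching. By (T4), some $w\in T(\phi)$ separates more than $c$ of them.

Let $v_0,v\in U$ extend $w_0^\phi,w^\phi$. They differ in more than $c$ positions of $Y$. By (E2) and (E3), they differ in at least $\rho\lambda n/2=\lambda r/8$ positions of $I_1$, all of which must be free for $\phi$. Let $h$ be a decoder of $\phi$. It has at least $\lambda r/8-16c\ge\lambda r/16$ free positions in $I_1$, and hence at least $10m$ in all, by (E4).

The restriction of $\phi$ to $I_1$ is a wide copy. By maximality, it differs from some $\phi_i$ in fewer than $9d$ positions. Thus
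$$|\Delta(h,h_i)\cap I_1|\le9d+32c<\eta r/8=\rho\eta n/2.$$
By (E3), $|\Delta(h,h_i)|<\eta n\le m$. In particular $h_i$ has at least $9m$ free positions, so $M_i$ is defined.

By (E5) and (E6), more than $\mu/4>16c$ pairs of $M_i$ lie in $I_2$ and avoid $\Delta(h,h_i)$. On at least one of these pairs, $\phi$ agrees with $h$ at both positions. Then $\phi$ maps two positions to the same variable, a contradiction. $\Box$

## 5 Negative result for deterministic learning

Our functions will have the form $\mathbf 1_A\cdot p$, where $A$ is a sparse random set and $p$ is a low-degree polynomial in the positions of $Y$. Few of an algorithm's queries fall in $A$, so $p$ can be chosen to vanish on those that do. Lemma 4 will ensure that this choice does not also hide the function from $T$.

The learner on $m$ variables must be able to identify $A$. We therefore draw a short list of sets in advance, as in Newman's method for reducing shared randomness [11].

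**Randomized Construction** Let $K=b^{a-12}$. For each admissible $(I,Y)$, independently choose $2^r$ sets $A\subseteq\{0,1\}^I$, including each point independently with probability $1/K$. Each resulting triple $F=(I,Y,A)$ is a *frame*. Frames from different draws are regarded as different.

There are at most $r^{5r}$ pairs consisting of a frame and a placement of its set $I$.

**Definition:** Let $F=(I,Y,A)$ be a frame, and let $p$ be a polynomial of degree at most $c$ in the positions of $Y$, viewed as a function on $\{0,1\}^I$. The pair $(F,p)$ is *visible* if the following holds for every wide placement $\phi$ of $I$ and all $z,z'\in\Sigma$: if $g=p^\phi\cdot(z+z')$ is nonzero, then at least $b$ points $w\in T$ satisfy $g(w)=1$ and $w^\phi\in A$.

Taking $\{z,z'\}=\{0,1\}$ covers the case $g=p^\phi$.

**Lemma 5** *With high probability, the frames have the following properties.*

- **(F1)** *Let $F=(I,Y,A)$ and $F'=(I',Y',A')$ be frames, and let $\phi,\psi$ be wide placements of $I,I'$. Fewer than $b$ points $w\in T$ satisfy $w^\phi\in A$, $w^\psi\in A'$, and $(F,w^\phi)\ne(F',w^\psi)$.*
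- **(F2)** *For every $U\subseteq\{0,1\}^n$ with $|U|\le u$, there is a visible pair $(F,p)$, with $F=(I,Y,A)$ and $p\ne0$, such that $\mathbf 1_A\cdot p$ vanishes on $U|_I$.*

**Proof:** The construction tosses one independent coin for each frame and each point of its cube.

For (F1), fix $F,F',\phi,\psi$. Each $w$ with $(F,w^\phi)\ne(F',w^\psi)$ involves two distinct coins. By (T1), a coin is involved with fewer than $2\sigma$ points $w$. Among any $b\ge4\sigma^2$ such points, we can therefore select $\sigma$ whose $2\sigma$ coins are distinct. Hence (F1) fails with probability at most
$$r^{10r}(t/K^2)^\sigma=r^{10r}b^{(24-a)\sigma},$$
which tends to 0.

For (F2), fix $U$, and let $(I,Y)$ be given by Lemma 4. Consider one random set $A$ drawn for $(I,Y)$. First reveal only the coins of the points in $U|_I$. The expected size of $A\cap U|_I$ is at most $u/K=b^{a-8}$. With probability at least $1-1/b$, its size is less than $b^{a-7}$. In that case, by (3), some nonzero polynomial $p$ of degree at most $c$ in $Y$ vanishes on $A\cap U|_I$. Choose one using only the revealed coins. Then $\mathbf 1_A\cdot p$ vanishes on $U|_I$.

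To check visibility, consider a wide placement $\phi$ of $I$ and a nonzero $g=p^\phi\cdot(z+z')$. There are two cases.

*Case 1: $\phi$ has at least $8c$ free positions in $Y$.* By Lemma 4, $\phi$ is not a copy. By (T3), at least $t/b^2$ points $w\in T$ therefore satisfy $g(w)=1$ and $w^\phi\notin U|_I$. By (T1), they give at least $b^{a-3}$ distinct values $w^\phi$. The coins of these values have not been revealed, and the expected number of them in $A$ is at least $b^{a-3}/K=b^9$. Fewer than $b$ lie in $A$ with conditional probability at most $\exp(-b^9/8)$. There are at most $r^{4r+4}$ choices of $\phi,z,z'$, so with high probability none fails.

*Case 2: $\phi$ has fewer than $8c$ free positions in $Y$.* Here we do not condition on any coins, and we treat all polynomials $p$ of degree at most $c$ in $Y$ simultaneously. For fixed $\phi$, the function $p^\phi$ depends on a fixed set of fewer than $8c$ variables, so it has at most $2^{b^8}$ possibilities. For each resulting nonzero $g$, (T3) and (T1) give at least $b^{a-3}$ distinct values $w^\phi$ with $w\in T$ and $g(w)=1$. The probability that some choice has fewer than $b$ of these values in $A$ is at most
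$$r^{4r+4}\,2^{b^8}\exp(-b^9/8),$$
which tends to 0.

Thus one draw of $A$ supplies the required pair with probability at least $1/2$. All $2^r$ draws fail with probability at most $2^{-2^r}$. There are at most $2^{(n+1)u}$ sets $U$, and $(n+1)u\le r^22^{2d}=o(2^r)$. A union bound proves (F2). $\Box$

Fix frames satisfying Lemma 5. Let $C$ consist of all functions $(\mathbf 1_A\cdot p)^\phi$, where $((I,Y,A),p)$ is visible and $\phi$ is a placement of $I$ in any $V_N$. A composition of placements is a placement, so $C$ is p.e.c. Every member has at most $r$ relevant variables. The class contains the zero function, since a pair with $p=0$ is vacuously visible.

**Lemma 6** $D(C_m)\le q$.

**Proof:** Write the target as $f=(\mathbf 1_A\cdot p)^\phi$, where $F=(I,Y,A)$ and $(F,p)$ is visible. We first give an algorithm that is correct when $\phi$ is wide.

1. Query $T$, and let $P$ be the set of points where the answer is 1. If $P$ is empty, output 0.

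   This output is correct, since $p^\phi\neq0$ implies $|P|\ge b$ by visibility. If $P$ is not empty, then $p^\phi\ne0$, and so $|P|\ge b$.

2. Find all *consistent* pairs $(F',\psi)$. These are the pairs in which $F'=(I',Y',A')$ is a frame, $\psi$ is a wide placement of $I'$, and $w^\psi\in A'$ for all $w\in P$.

   The pair $(F,\phi)$ is consistent. By (F1), every consistent pair has $F'=F$, so the algorithm now knows $F$.

   Moreover, for every consistent $\psi$ and every $j\in I$, the function $p^\phi\cdot(\phi(j)+\psi(j))$ is zero. Otherwise visibility would give $b$ points $w\in P$ with $w^\phi\ne w^\psi$, contradicting (F1). Hence $w^\psi=w^\phi$ at every $w\in\{0,1\}^m$ with $p^\phi(w)=1$.

3. Let $X$ be the set of $w\in\{0,1\}^m$ at which all consistent placements give the same value, and that value lies in $A$. Denote the value by $\bar w$.

   By step 2, $f$ is zero outside $X$. For $w\in X$ we have $\bar w=w^\phi$, and so $f(w)=p(\bar w)$.

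4. Each value $p(\bar w)$, for $w\in X$, is a known linear form in the coefficients of $p$. Query a set of points whose forms are a basis for the span of these forms. The answers determine $f$ on $X$.

By (3), this algorithm makes at most $t+b^{a-3}$ queries.

If $\phi$ is not wide, then $f$ has fewer than $d$ relevant variables. Damaschke's deterministic algorithm [8] learns any function of $m$ variables, at most $d$ of them relevant, with $O(d2^d\log m)$ queries.

Run both algorithms. If either exceeds its query bound or cannot complete a step, stop it and take its output to be 0. At least one output is correct. If the outputs differ, one further query decides between them. The total is $O(dt\log m)$, which by (2) is at most $bt=b^{a+1}\le q$. $\Box$

**Theorem 2** *For every $0<\epsilon<1$ there is a constant $\kappa$ such that the following holds. Suppose $r\ge\kappa$, $m\ge r^{1+\epsilon}$, and $r^\kappa\le q\le2^{r^2/(\kappa m)}$. Then there is a p.e.c. class $C$, all of whose members have at most $r$ relevant variables, such that*
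$$D(C_m)\le q\qquad\text{and}\qquad D(C_N)\ge q^{2-\epsilon}\quad\text{for every }N\ge\kappa m.$$
*The lower bound holds even for deciding whether the target is zero.*

**Proof:** Take the class constructed above. The upper bound is Lemma 6. Since $n\le\kappa m$, it suffices to prove the lower bound for $N=n$.

Run any correct deterministic algorithm on the zero function, and let $U$ be the set of its queries. Suppose $|U|\le u$. Take $(F,p)$ from (F2), and let $f(x)=(\mathbf 1_A\cdot p)(x|_I)$. Then $f\in C_n$, and $f$ vanishes on $U$.

The function $f$ is not zero. Indeed, any injection $\phi:I\to V_m$ is wide, because $|I|\ge k/2\ge d$. It satisfies $p^\phi\ne0$, so visibility gives a point where $\mathbf 1_A\cdot p$ equals 1. The algorithm therefore behaves identically on zero and on a nonzero target, a contradiction.

It follows that the number of queries exceeds
$$u=b^{2a-20}\ \ge\ 2^{-2a}q^{\,2-22/(a+1)}\ \ge\ q^{2-\epsilon}.$$
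The last inequality holds because $22/(a+1)<22\epsilon/30$ and $q$ is large. $\Box$

Theorem 1 shows that the exponent $2-\epsilon$ cannot be replaced by a constant greater than 2. Conversely, taking $q=2^{r^2/(\kappa m)}$ in Theorem 2 gives a ratio of $2^{\Omega(r^2/m)}$ between the two costs whenever $r^{1+\epsilon}\le m\le r^2/(\kappa^2\log r)$. In this range, the factor $e^{r^2/m}$ in Theorem 1 is optimal up to the constant in the exponent. Together, the theorems locate the threshold.

**Corollary 1** *Let $m(r)\ge r$ be an integer-valued function. The following are equivalent.*

1. *There is a constant $\alpha$ such that $D(C_n^r)\le(r\log n)^\alpha D(C^r_{m(r)})$ for all p.e.c. classes $C$, all $r\ge2$, and all $n\ge m(r)$.*
2. $m(r)=\Omega(r^2/\log r)$.

**Proof:** If the second statement holds, then $e^{r^2/m(r)}=r^{O(1)}$, and Theorem 1 gives the first. (If $D(C^r_{m(r)})=0$, then $C_n^r$ is empty or consists of one constant function.)

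Otherwise, $m(r)\log r/r^2\to0$ along an infinite sequence of values of $r$. Given $\alpha$, let $\epsilon=1/2$, fix $\beta>\max\{\kappa,4\alpha\}$, and put
$$m=\max\{m(r),\lceil r^{3/2}\rceil\},\qquad q=r^\beta,\qquad N=r^2.$$
For large $r$ in the sequence, Theorem 2 applies. It gives a class with $D(C^r_{m(r)})\le q$ and
$$D(C_N^r)\ge r^{\beta/2}q>(r\log N)^\alpha q.\qquad\Box$$

Each class in Theorem 2 has a bounded number of relevant variables. It is therefore learnable in polynomial time, by an algorithm that makes at most $q$ queries whenever there are at most $m$ variables. It thus satisfies the hypothesis of the deterministic theorem of [7]. Consequently, $Q(r^2)$ in that theorem cannot be replaced by $Q(m(r))$ for any $m(r)=o(r^2/\log r)$, even if its other factors are enlarged to any fixed polynomial in $r$ and $\log n$.

This conclusion concerns bounds whose constants are independent of the class, as they are in [7]. Our classes are non-explicit and depend on $r$, so we do not exclude an overhead whose degree depends on the class.
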